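# An Elementary Proof of Uniform Convergence for Smoothly Activated Deep Neural Networks via Piecewise Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Li, Liu and Xue proved a non-asymptotic uniform error bound for Huber regression over deep neural networks with smooth activations (smooth DNNs), for hierarchical targets and heavy-tailed noise. This paper gives a short, self-contained proof. The derivative bounds that define their candidate class place it within $e^{-K}$ of a linear space of dimension $O(K^d)$. This fact replaces both the Pfaffian pseudo-dimension bound and the interpolation inequality, and leaves Bernstein's inequality as the only probabilistic tool. The required approximation rate is proved from exact formulas for the floor function and for table lookup. The resulting bound is stronger than the original, because the statistical error no longer grows with the network size. The least-squares, quantile, and logistic bounds follow as corollaries.

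## 1. Introduction

Deep network estimators adapt to compositional structure when the error is measured in $L^2$ [Sch20, KL21], even under heavy-tailed noise [FGZ24, DLX25]. Uniform error bounds are harder to obtain. For ReLU networks, they have been derived from a pilot estimator [Ima23] or from local perturbation arguments [SZ24, Pen26].

Ding, Li, Liu and Xue [DLLX26] studied smooth DNNs whose derivatives of all orders are constrained. Their main result, Theorem 5.4, concerns the Huber estimator over networks of width $W$ and depth $D$. In the notation recalled below, it states that for any $\theta\in(0,1)$, with probability at least $1-\delta$ and up to logarithmic factors,

$$
\|\hat f_n(\tau)-f_0\|_\infty\lesssim\Big(\delta_{\mathfrak s}+(WD)^{-2\gamma^*}+\frac{v_m}{\tau^{m-1}}+\sqrt{\tau\wedge(\sqrt{v_2}+M)}\,\sqrt{\frac{\tau\log(10/\delta)}{n}}\Big)^{\theta}.\tag{1}
$$

Here $\delta_{\mathfrak s}\ge0$ is a statistical error governed by the effective sample size $n/(D^4W^6)$.

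The route to (1) described in [DLLX26] has four parts: a pseudo-dimension bound from the theory of Pfaffian functions [KM97], an approximation theory in Sobolev norms following [YH25], an $L^2$ error analysis parallel to [FGZ24, DLX25], and an interpolation inequality. We know of no other proof. Our observation is that the derivative constraint, imposed there for the sake of interpolation, also controls the complexity of the class. The contributions are as follows.

- **One linear space for complexity and interpolation.** By Taylor's theorem, the candidate class is exponentially close to a small space of piecewise polynomials. This yields both a small net and a comparison of the $L^\infty$ and $L^2$ norms (Proposition 3.1).
- **Approximation by exact arithmetic.** Only uniform approximation is needed, so we compute exactly with ReLU and squaring units and pass to the smooth activation in a single limit (Theorem 3.2). No derivative of a subnetwork is estimated.
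- **Uniform convergence from a union bound.** Bernstein's inequality on the net gives (1) without the term $\delta_{\mathfrak s}$ and without the Pfaffian hypothesis (Theorem 4.3).

The ingredients have a history. The entropy bound for analytic functions goes back to Kolmogorov and Tikhomirov [KT59]. The norm comparison is a Nikolskii-type inequality familiar from series estimation [New97]. Attali [Att26] used the closeness of constrained analytic networks to polynomials to prove approximation lower bounds.

The approximation rate is not new either: sharper ReLU rates [Nag26] transfer to smooth activations by [ZLZ24]. We prove it directly so that none of the difficulty is imported. The construction borrows the sawtooth of [Tel15], digit extraction and stored Taylor coefficients from [BMM98, Yar18, LSYZ21], floor-based decoding from [SYZ21], the mixing of ReLU and quadratic units from [YWYX23], and the limiting argument of [ZLZ24].

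Section 2 fixes the setting, and Section 3 states the two deterministic results. Section 4 gives the convergence rates and discusses their scope, and Section 5 concludes. The proof of the main theorem occupies Sections S1–S4 of the Supplementary Material below.

Throughout, $\Omega=[0,1]^d$ and $z_+=\max(z,0)$. The function norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are taken on $\Omega$ with Lebesgue measure. For an integer $k\ge1$, $\|f\|_{C^k}$ is the maximum of the uniform norms of the derivatives of order less than $k$ and the Lipschitz constants of those of order $k-1$. For smooth $f$, it bounds all derivatives of order at most $k$. We write $P$ and $P_n$ for population and sample means, and $\lesssim$ for inequality up to a constant factor.

## 2. Smoothly Activated Networks and Target Functions

This section recalls the network class and the standing assumptions of [DLLX26].

A smooth feedforward network (FNN) of depth $D$ and width $W$ is a function

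$$
\mathcal L_{D+1}\circ\sigma\circ\mathcal L_D\circ\cdots\circ\sigma\circ\mathcal L_1:\mathbb R^d\to\mathbb R,
$$

where the $\mathcal L_i$ are arbitrary affine maps and each hidden layer has $W$ units. The class $\mathcal F(D,W)$ of [DLLX26, Definition 3.3] also allows gated units $\sigma(z_1)z_2$ and residual blocks $(\mathrm{id}+\mathcal L''\circ\sigma\circ\mathcal L')\circ\mathcal L$.

We use only two properties of $\mathcal F(D,W)$: it is closed under scalar multiplication, and it contains all FNNs of depth $D$ and width at most $W/2$. Both hold for each variant separately. A gate with $z_2=1$ is an ordinary unit. A residual block can compute $x\mapsto(\mathcal L_ix,0)\mapsto(\mathcal L_ix,\sigma(\mathcal L_ix))$, after which the next affine map discards the first half.

**Assumption 2.1.** The activation satisfies $\sigma\in C^\infty(\mathbb R)$ and $\sup_z|\sigma(z)-z_+|<\infty$.

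This is weaker than [DLLX26, Assumption 5.1], whose quasi-decay condition of order zero gives $|\sigma(z)/z-\mathbb I(z>0)|\lesssim1/|z|$.

**Definition 2.2 (Hierarchical composition model).** Fix $C_0>0$ and a finite set $\mathscr P\subset\mathbb N_+^2$. Let $\mathcal H_0$ consist of the $d$ coordinate functions. Let $\mathcal H_l$ consist of all $g(f_1,\dots,f_t)$ with $f_i\in\mathcal H_{l-1}$ and $\|g\|_{C^\beta(\mathbb R^t)}\le C_0$ for some $(\beta,t)\in\mathscr P$. Put $\gamma^*=\min_{(\beta,t)\in\mathscr P}\beta/t$.

For $A>0$ and $M>1$, the candidate class $\mathcal F_n$ is defined by

$$
\mathcal B=\{f\in C^\infty(\Omega):\|f\|_{C^k(\Omega)}\le(Ak)^k\text{ for all }k\ge1\},\qquad
\mathcal F_n=\{f\in\mathcal F(D,W)\cap\mathcal B:\|f\|_\infty\le M\}.
$$

**Assumption 2.3.** The observations $(X_i,Y_i)$, $i\le n$, are i.i.d., and:

- **Design:** $X$ takes values in $\Omega$ and has density at least $p_0>0$ there.
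- **Target function:** $f_0\in\mathcal H_l$ for some $l\ge1$, and $\|f_0\|_\infty\le M$.
- **Approximator:** some minimizer $f_n^*$ of $\|f-f_0\|_\infty$ over $\mathcal F(D,W)$ belongs to $\mathcal B$.

The last item is Assumption 5.2 of [DLLX26]. We write $a_n=\|f_n^*-f_0\|_\infty$ and record the trivial bound

$$
\|f-f_0\|_\infty\le A+C_0\qquad(f\in\mathcal B).\tag{2}
$$

## 3. Theoretical Properties of the Candidate Class

Section 3.1 concerns the set $\mathcal B$ and does not involve networks. Section 3.2 concerns networks and does not involve $\mathcal B$.

### 3.1 Entropy and Norm Comparison

**Proposition 3.1.** Let $K\ge1$ be an integer and $\eta=e^{-K}$. With constants depending only on $A$ and $d$:

1. Every nonempty subset of $\mathcal B$ contains a $3\eta$-net $\mathcal N$ for $\|\cdot\|_\infty$ with $\log|\mathcal N|\lesssim K^{d+1}$.
2. All $f,g\in\mathcal B$ satisfy $\|f-g\|_\infty\lesssim K^d(\|f-g\|_2+\eta)$.

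Thus, up to logarithmic factors, $\mathcal F_n$ behaves like a parametric linear model, whatever its width and depth.

### 3.2 Approximation Error

**Theorem 3.2.** Under Assumption 2.1, there are $W_0,D_0$ such that, for all $f_0\in\mathcal H_l$, $W\ge W_0$ and $D\ge D_0$,

$$
\inf_{f\in\mathcal F(D,W)}\|f-f_0\|_\infty\lesssim\Big(\frac{WD}{\log D}\Big)^{-2\gamma^*}.
$$

The numbers $W_0,D_0$ and the constant depend only on $d,l,\mathscr P,C_0$.

This replaces [DLLX26, Theorem 4.8], whose networks likewise have width and depth above unspecified constants. No relation between $W$ and $D$ is needed here.

## 4. Uniform Convergence of Smooth DNN Estimators

Section 4.1 states an inequality for a general loss. Sections 4.2 and 4.3 apply it to four regression problems, and Section 4.4 discusses the hypotheses. For $\delta\in(0,1)$, write $\lambda=\log(10/\delta)$.

### 4.1 An Oracle Inequality

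Let $Z_f=Z_f(X,Y)$ denote the loss of $f$ minus the loss of $f_0$.

**Theorem 4.1.** Suppose Assumption 2.3 holds. Suppose also that there are numbers $\kappa,s,\tau>0$, $b\ge0$ and a random variable $U=U(X,Y)$ such that, for all $f,g\in\mathcal F_n\cup\{f_0\}$,

$$
|Z_f-Z_g|\le U\|f-g\|_\infty,\qquad 0\le U\le\tau,\quad PU\le\kappa,\quad PU^2\le\kappa s^2,\tag{3}
$$

$$
\kappa^{-1}\|f-f_0\|_2^2-b\|f-f_0\|_\infty\ \le\ PZ_f\ \le\ \kappa\|f-f_0\|_\infty^2+b\|f-f_0\|_\infty.\tag{4}
$$

Put $\Delta=a_n+b+s\sqrt{\lambda/n}+\tau\lambda/n$. With probability at least $1-\delta$, every minimizer $\hat f_n$ of $P_nZ_f$ over $\mathcal F_n$ satisfies

$$
\|\hat f_n-f_0\|_\infty\lesssim\Delta\log^{3d+1}(2+1/\Delta).\tag{5}
$$

The constant depends only on $d,A,C_0,\kappa$.

Together with (2), this gives $\|\hat f_n-f_0\|_\infty\lesssim\Delta^\theta$ for each fixed $\theta\in(0,1)$, with no logarithmic factor.

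### 4.2 Huber Regression and Least Squares

Let $\ell_\tau(z)=z^2/2$ for $|z|\le\tau$, and $\ell_\tau(z)=\tau|z|-\tau^2/2$ otherwise. The Huber estimator $\hat f_n(\tau)$ is any minimizer of $\sum_i\ell_\tau(Y_i-f(X_i))$ over $\mathcal F_n$.

**Assumption 4.2.** We have $Y=f_0(X)+\xi$, where $\mathbb E[\xi\mid X]=0$ and $\mathbb E[|\xi|^m\mid X]\le v_m<\infty$ for some $m>1$. The number $v_2$ bounds $\mathbb E[\xi^2\mid X]$, with $v_2=\infty$ if $m<2$.

**Theorem 4.3 (Main theorem).** Suppose Assumptions 2.1, 2.3 and 4.2 hold, and let $\tau\ge2\max\{2M,(2v_m)^{1/m}\}$. For all $W$ and $D$, with probability at least $1-\delta$, the estimator $\hat f_n(\tau)$ satisfies (5) with

$$
b=v_m/\tau^{m-1},\qquad s=\tau\wedge(\sqrt{v_2}+M).
$$

If $W\ge W_0$ and $D\ge D_0$, then on the same event, for any $\theta\in(0,1)$,

$$
\|\hat f_n(\tau)-f_0\|_\infty\lesssim\Big(\Big(\frac{WD}{\log D}\Big)^{-2\gamma^*}+\frac{v_m}{\tau^{m-1}}+\sqrt{\tau\wedge(\sqrt{v_2}+M)}\,\sqrt{\frac{\tau\log(10/\delta)}{n}}\Big)^{\theta}.\tag{6}
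$$

The constants depend only on $d,A,C_0,l,\mathscr P,p_0,\theta$ and an upper bound for $\mathbb E|\xi|$.

Since $\delta_{\mathfrak s}\ge0$, inequality (6) implies (1). The restriction $n\ge D^4W^6$ of [DLLX26] is not needed.

The Huber and least-squares criteria coincide on the sample once $\tau$ exceeds all residuals. This gives the next result.

**Corollary 4.4.** Under Assumptions 2.3 and 4.2 with $m\ge2$, the least-squares estimator over $\mathcal F_n$ satisfies

$$
\mathbb E\|\hat f_n-f_0\|_\infty\lesssim\Big(a_n+\frac{M+v_m^{1/m}}{\sqrt n}\Big)\log^{3d+1}(n+2).
$$

### 4.3 Quantile and Logistic Regression

**Corollary 4.5.** Suppose Assumption 2.3 holds in one of the following models.

- **Quantile regression:** $f_0(X)$ is the conditional $q$-quantile of $Y$, and the loss is the check loss. Uniformly in $X$, the conditional density of $Y$ is bounded above, and is bounded away from zero within a fixed distance of $f_0(X)$.
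- **Logistic regression:** $Y\in\{0,1\}$ has conditional log-odds $f_0(X)$, and the loss is $\log(1+e^{f(X)})-Yf(X)$.

Then, with probability at least $1-\delta$, the empirical risk minimizer over $\mathcal F_n$ satisfies $\|\hat f_n-f_0\|_\infty\lesssim(a_n+\sqrt{\lambda/n})^\theta$ for each fixed $\theta\in(0,1)$.

With Theorem 3.2 and (2), these corollaries recover Theorems 5.5, 5.7 and 5.8 of [DLLX26].

### 4.4 Scope of the Results

**Minimal width.** A lower bound on $W$ is implicit in (1) and cannot be dropped. Take $d=3$ and $W=1$. Every network then depends on at most two linear forms, so it is constant on some line through the center of $\Omega$. Let $f_0$ be smooth and compactly supported, with $|f_0|\le1$, equal to $1$ at the center and to $-1$ on the inscribed sphere. Every network has error at least $1$, so Assumption 2.3 holds with $f_n^*=0$. Yet the right side of (1) tends to zero polynomially when $\tau=D\to\infty$ and $n=D^8$.

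**Minimal depth.** The condition $D\ge D_0$ serves only to make the constant uniform in $f_0$. The constant in (1) may depend on the distribution, hence on $f_0$, and then the depths $D<D_0$ are covered too.

To see this, recall that for smooth nonpolynomial $\sigma$, one hidden layer of width $W$ approximates a fixed function with finite $C^k$ norm within $O(W^{-k/d})$ [Mha96; Pin99, Theorem 6.8]. Further layers can approximate the identity arbitrarily well. If $f_0\in\mathcal B$, taking $k\ge2d\gamma^*$ gives $a_n\lesssim W^{-2\gamma^*}$. Otherwise $a_n\ge\operatorname{dist}(f_0,\mathcal B)>0$, because $\mathcal B$ is uniformly closed by Arzelà–Ascoli, and this forces $W$ to be bounded. In both cases $a_n\lesssim(WD)^{-2\gamma^*}$, and (1) follows from (5) as in Section S4.

**Strength of Assumption 2.3.** If this assumption holds with fixed $A$ and $f_0$ along architectures with $a_n\to0$, then $f_0\in\mathcal B$, so $f_0$ is analytic. The nearly parametric rates above therefore do not conflict with minimax lower bounds over $\mathcal H_l$.

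**The ReLU lower bound.** Theorem 2.1 of [DLLX26] is separate from (1). It gives worst-case uniform risk $\gtrsim n^{-1/(d+1)}$ under uniform design and noise bounded by $1$, over targets in $C^\alpha$ with no stated bound on their norm. In that form it holds for every estimator, by Le Cam's two-point method.

Take noise uniform on $[-1,1]$ and $h=n^{-1/(d+1)}$. Compare the targets $0$ and $h\phi(x/h)$, where $\phi$ is smooth, supported in $[-1,1]^d$, and $0\le\phi\le\phi(0)=1$. The two sample laws have total variation distance at most $nh^{d+1}/2=1/2$, so the two risks sum to at least $h/2$. We make no claim about the variant in which the targets lie in a fixed $C^\alpha$ ball.

## 5. Conclusion

The uniform convergence theorem for smooth DNN estimators rests on two independent facts. The derivative constraint makes the candidate class nearly finite-dimensional, which settles the statistical problem. The architecture enters only through the approximation error, which exact arithmetic bounds directly. Separating the two shortens the proof and removes the network size from the statistical error. Rates under a constraint weak enough to admit fixed non-analytic targets would require a further argument.

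## Supplementary Material

### S1. Proof of Proposition 3.1

Partition $\Omega$ into $J^d$ cubes of side $1/J$, where $J=\lceil e^2Ad\rceil$. Let $V$ be the space of functions that are, on each cube, polynomials of degree less than $K$ in each variable. Then $\dim V=(JK)^d$.

For $f\in\mathcal B$, let $p_f\in V$ equal, on each cube, the Taylor polynomial of $f$ of total degree $K-1$ at the center. Since $K!\ge(K/e)^K$,

$$
\|f-p_f\|_\infty\le\frac{(AK)^K(d/J)^K}{K!}\le\Big(\frac{eAd}{J}\Big)^K\le\eta.
$$

*Part 1.* If $\mathcal N\subset\mathcal B$ is $3\eta$-separated, the functions $p_f$, $f\in\mathcal N$, are $\eta$-separated and lie in the ball of radius $A+1$ in $(V,\|\cdot\|_\infty)$. Comparing volumes gives

$$
|\mathcal N|\le\big(1+2(A+1)e^K\big)^{(JK)^d}.
$$

A maximal $3\eta$-separated subset of the given set is the required net.

*Part 2.* The orthonormal Legendre polynomials $\phi_j$ on an interval of length $1/J$ satisfy $\phi_j^2\le(2j+1)J$, so $\sum_{j<K}\phi_j^2\le JK^2$. Expanding in their tensor products and using Cauchy–Schwarz gives $\|p\|_\infty\le J^{d/2}K^d\|p\|_2$ for $p\in V$. Taking $p=p_f-p_g$ yields

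$$
\|f-g\|_\infty\le2\eta+J^{d/2}K^d\big(\|f-g\|_2+2\eta\big).\qquad\square
$$

### S2. Proof of Theorem 3.2

A *circuit* is a feedforward network in which each hidden unit applies $z_+$ or $z^2$ to an affine function of the previous layer. Two units can carry a value forward or multiply two values, because

$$
z=z_+-(-z)_+,\qquad 4yz=(y+z)^2-(y-z)^2.
$$

Fix integers $w,L\ge2$. Call a function *cheap* on a set if it agrees there with a circuit of width $O(w)$ and depth $O(L\log L)$. All implied constants depend only on $d,l,\mathscr P,C_0$. A bounded number of sums, products and compositions preserves cheapness.

**Step 1: the floor function.** *Let $R\le(wL)^{O(L)}$ and $0<\varepsilon\le1$. Then $\lfloor x\rfloor$ is cheap on $\{x\in[0,R]:x-\lfloor x\rfloor\le1-\varepsilon\}$, with circuit size independent of $\varepsilon$.*

Let $\Lambda(x)=\operatorname{dist}(x,2\mathbb Z)$. On $[0,1]$, the map $x\mapsto\Lambda(wx)$ has $w$ linear pieces, so one layer of $w$ ReLU units computes it. Since $\Lambda(w\Lambda(y))=\Lambda(wy)$, its $k$-th iterate is $\Lambda(w^kx)$. Choosing $k=O(L\log L)$ with $w^k\ge R+1$ shows that $\Lambda$ is cheap on $[0,R+1]$. On the stated set,

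$$
x-\lfloor x\rfloor=\frac12+\Big(\Lambda(x)-\frac12\Big)\frac{\Lambda(x+\varepsilon)-\Lambda(x)}{\varepsilon},
$$

because the difference quotient equals $(-1)^{\lfloor x\rfloor}$. This proves the claim.

In particular, the floor is cheap on every finite subset of $[0,R]$. So are the quotient and remainder of integers in $[0,R]$ on division by a fixed positive integer.

**Step 2: table lookup.** *Let $y_0,\dots,y_{Q-1}\in\{0,\dots,B-1\}$, where $Q=O(w^2L^2)$ and $2\le B\le(wL)^{O(1)}$. Then $j\mapsto y_j$ is cheap.*

First consider arbitrary real numbers $c_u$, $0\le u<w^2L'$, with $L'=O(L)$. Use Step 1 to write $u=u_0+u_1w+u_2w^2$ with $0\le u_0,u_1<w$. The function $\chi(z)=(1-z^2)_+$ is the indicator of $0$ on the integers, so

$$
c_u=\sum_{k<L'}\chi(u_2-k)\sum_{j<w}\chi(u_1-j)\sum_{i<w}c_{i+jw+kw^2}\,\chi(u_0-i).
$$

For fixed $k$, the summand needs $2w+1$ values of $\chi$ and $w+1$ products, since the innermost sums are affine in those values. It thus takes width $O(w)$ and depth $O(1)$. Compute the $L'$ summands one after another, carrying $u_0,u_1,u_2$ and the running total. This shows that $u\mapsto c_u$ is cheap.

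Now pad the sequence $(y_j)$ with zeros and put $c_u=\sum_{v<L}y_{uL+v}B^v<B^L$. Only $O(w^2L)$ such numbers are needed. For $j=uL+v$ with $0\le v<L$,

$$
y_j=\lfloor c_uB^{-v}\rfloor\bmod B.
$$

Both $u\mapsto c_u$ and $v\mapsto B^{-v}$ are cheap by the previous paragraph. Step 1 supplies $u$, $v$, the floor and the remainder.

**Step 3: one constituent.** *Let $\|g\|_{C^\beta(\mathbb R^t)}\le C_0$ with $(\beta,t)\in\mathscr P$, and let $C_1=\max(C_0,1)$. Some cheap $G$ satisfies $|G-g|\lesssim(wL)^{-2\beta/t}$ on $[-C_1,C_1]^t$.*

After an affine change of variables, we may work on $[0,1]^t$. Let $N=\lceil(wL)^{2/t}\rceil$. For $k\in\{0,\dots,N\}^t$, let $T_k$ be the Taylor polynomial of $g$ of degree $\beta-1$ at $k/N$, with its Taylor coefficients rounded to multiples of $N^{-\beta}$. Then

$$
|T_k(x)-g(x)|\lesssim N^{-\beta}\qquad\text{if }\max_i|Nx_i-k_i|\le1.
$$

Each coefficient ranges over $O(N^\beta)$ equally spaced values, and $k$ is encoded by the integer $\sum_ik_i(N+1)^{i-1}<(N+1)^t=O(w^2L^2)$. By Step 2, $(k,x)\mapsto T_k(x)$ is cheap.

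The function $\omega(z)=\min\{1,(3\Lambda(2z)-1)_+\}$ is cheap on $[0,N+1]$ and vanishes within $1/6$ of the integers. It satisfies $\omega(z)+\omega(z+\frac12)=1$, because $\Lambda(2z+1)=1-\Lambda(2z)$. With the floor taken coordinatewise, define

$$
G(x)=\sum_{\nu\in\{0,1/2\}^t}T_{\lfloor Nx+\nu\rfloor}(x)\prod_{i=1}^t\omega(Nx_i+\nu_i).
$$

This is a convex combination of numbers within $O(N^{-\beta})$ of $g(x)$. It is also cheap. Where a weight is nonzero, Step 1 with $\varepsilon=1/6$ computes the floors in that term exactly. Elsewhere, the output of that subcircuit is multiplied by zero.

**Step 4: composition.** Clip each $G$ to $[-C_0,C_0]$. This takes two ReLU units and does not increase its error. Replace each of the boundedly many constituents $g$ of $f_0$ by its $G$. All arguments stay in $[-C_1,C_1]$, and there

$$
|G(y')-g(y)|\le|G(y')-g(y')|+C_0t\max_i|y_i'-y_i|.
$$

Induction on the level gives a circuit within $O((wL)^{-2\gamma^*})$ of $f_0$ on $\Omega$. Its width is at most $cw$ and its depth at most $cL\log L$, for a constant $c\ge1$.

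Take $w=\lfloor W/(4c)\rfloor$ and $L=\lfloor D/(c\log D)\rfloor$, and choose $W_0,D_0$ so that both are at least $2$. Carry the output forward until the depth equals $D$.

**Step 5: the smooth activation.** By Assumption 2.1, $\sigma$ is not affine, so $\sigma''(z_0)\ne0$ for some $z_0$. As $h\downarrow0$,

$$
h\,\sigma(z/h)\to z_+,\qquad\frac{\sigma(z_0+hz)+\sigma(z_0-hz)-2\sigma(z_0)}{h^2\sigma''(z_0)}\to z^2,
$$

locally uniformly in $z$. Locally uniform convergence of continuous maps is preserved under composition. The circuit is therefore a uniform limit on $\Omega$ of smooth FNNs of depth $D$ and width at most $2cw\le W/2$. These belong to $\mathcal F(D,W)$. $\square$

### S3. Proof of Theorem 4.1

By (2), we may assume $\Delta<1$. Put $K=\lceil2\log(1/\Delta)\rceil$, so that $\eta=e^{-K}\le\Delta^2$.

Since $\|f_n^*\|_\infty\le M+a_n$, the function $f^\circ=Mf_n^*/(M+a_n)$ belongs to $\mathcal F_n$ and satisfies $\|f^\circ-f_0\|_\infty\le2a_n\le2\Delta$. Let $\mathcal N\subset\mathcal F_n$ be the $3\eta$-net from Proposition 3.1, with $f^\circ$ adjoined.

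Bernstein's inequality states that if $|Z|\le c$ and $PZ^2\le v$, then $|(P_n-P)Z|\le\sqrt{2vu/n}+2cu/n$ with probability at least $1-2e^{-u}$. Apply it to $U$ and to each $Z_f$, $f\in\mathcal N$, with

$$
u=\log\frac{2(|\mathcal N|+1)}{\delta}\lesssim K^{d+1}\lambda.
$$

By (3), $|Z_f|\le U\|f-f_0\|_\infty$. Hence, with probability at least $1-\delta$,

$$
P_nU\le\kappa+\epsilon,\qquad|(P_n-P)Z_f|\le\epsilon\|f-f_0\|_\infty\quad(f\in\mathcal N),\tag{7}
$$

where $\epsilon=s\sqrt{2\kappa u/n}+2\tau u/n\lesssim K^{d+1}\Delta$.

On this event, choose $f\in\mathcal N$ within $3\eta$ of $\hat f_n$, and put $r=\|f-f_0\|_\infty+2\Delta$. The minimality of $\hat f_n$ and (3) give $P_nZ_f\le P_nZ_{f^\circ}+3\eta(\kappa+\epsilon)$. Applying (7) and (4) to both $f$ and $f^\circ$, we obtain

$$
\kappa^{-1}\|f-f_0\|_2^2\le(b+\epsilon)r+4\kappa\Delta^2+3\eta(\kappa+\epsilon)\lesssim K^{d+1}\Delta r.
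$$

On the other hand, part 2 of Proposition 3.1 gives

$$
r\le\|f-f^\circ\|_\infty+4\Delta\lesssim K^d\big(\|f-f_0\|_2+\Delta\big).
$$

The last two displays imply $r^2\lesssim K^{3d+1}\Delta r$. Thus $\|\hat f_n-f_0\|_\infty\le r+3\eta\lesssim K^{3d+1}\Delta$, which is (5). $\square$

### S4. Proof of Theorem 4.3

We verify (3) and (4) by the usual bias and curvature calculation for the Huber loss (compare [FGZ24]). Let $M'=\min(2M,A+C_0)$. For $f\in\mathcal F_n\cup\{f_0\}$, the variable $h=f(X)-f_0(X)$ satisfies $|h|\le M'\le\tau/2$, and $Z_f=\ell_\tau(\xi-h)-\ell_\tau(\xi)$.

Since $|\ell_\tau'(z)|=\tau\wedge|z|$, the Lipschitz bound in (3) holds with $U=\tau\wedge(|\xi|+M')$. Moreover, $PU\le\mathbb E|\xi|+A+C_0$ and $PU^2\le4s^2$.

The loss $\ell_\tau$ is convex, has a $1$-Lipschitz derivative, and is quadratic on $[-\tau,\tau]$. Therefore

$$
\tfrac12h^2\,\mathbb I(|\xi|\le\tau/2)\le Z_f+h\,\ell_\tau'(\xi)\le\tfrac12h^2.\tag{8}
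$$

Markov's inequality gives $\mathbb P(|\xi|>\tau/2\mid X)\le v_m(2/\tau)^m\le\frac12$. Since $\mathbb E[\xi\mid X]=0$, we also have

$$
\big|\mathbb E[\ell_\tau'(\xi)\mid X]\big|\le\mathbb E\big[|\xi|\,\mathbb I(|\xi|>\tau)\mid X\big]\le v_m/\tau^{m-1}=b.
$$

Taking expectations in (8) now gives (4). Both conditions hold with $\kappa=\max\{4,\,4/p_0,\,\mathbb E|\xi|+A+C_0\}$, and Theorem 4.1 yields (5).

To deduce (6), put $\rho=\sqrt{s\tau\lambda/n}$. If $\rho>1$, then (6) follows from (2). Otherwise, $1\le s\le\tau$ gives $s\sqrt{\lambda/n}\le\rho$ and $\tau\lambda/n\le\rho^2\le\rho$. Hence

$$
\|\hat f_n(\tau)-f_0\|_\infty\lesssim\Delta^\theta\le(a_n+b+2\rho)^\theta,
$$

and Theorem 3.2 bounds $a_n$. $\square$

### S5. Proofs of the Corollaries

*Corollary 4.4.* We may take $v_2=v_m^{2/m}$. Given $\delta$, set $\tau=4M+2\sqrt{2nv_2/\delta}$. By Chebyshev's inequality, $\max_i|\xi_i|\le\tau/2$ with probability at least $1-\delta/2$. On that event, all residuals of all $f\in\mathcal F_n$ lie in $[-\tau,\tau]$, so the least-squares estimator is a Huber estimator.

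Apply the first assertion of Theorem 4.3, whose proof does not use Assumption 2.1, with $m=2$ and $\delta/2$. Since $\Delta\ge1/n$, with probability at least $1-\delta$,

$$
\|\hat f_n-f_0\|_\infty\lesssim\Big(a_n+\frac{(M+\sqrt{v_2})\log(20/\delta)}{\sqrt{n\delta}}\Big)\log^{3d+1}(n+2).
$$

Integrating this quantile bound over $\delta\in(0,1)$ proves the claim. $\square$

*Corollary 4.5.* Both losses are $1$-Lipschitz in $f(X)$, so (3) holds with $U=s=\tau=1$. Let $h=f(X)-f_0(X)$, so that $|h|\le A+C_0$.

For the check loss, $\mathbb E[Z_f\mid X]=\int_0^h\big(F(f_0(X)+z)-q\big)\,dz$, where $F$ is the conditional distribution function of $Y$. The density bounds and the monotonicity of $F$ place this between two positive multiples of $h^2$.

The same holds for the logistic loss. Its conditional risk has zero derivative at $f_0(X)$, and its second derivative $e^z/(1+e^z)^2$ lies between positive constants for $|z|\le\max(A,C_0)$.

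Thus (4) holds with $b=0$ in both models, and Theorem 4.1 and (2) give the claim. $\square$
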